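# THE MINIMAX LOSS RATIO OF KULLBACK-LEIBLER MODEL AVERAGING WITH MANY RESPONSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines how well averaging weights can be chosen under Kullback-Leibler loss in a normal linear model with $p$ responses, an unknown covariance matrix, and $\nu\to\infty$ residual degrees of freedom. We consider $\nu^{o(1)}$ least squares candidates that share a regressor and jointly span a correct model of rank $O(\nu)$. Suppose that $\liminf p/\nu>1$, and that the covariance eigenvalues lie in a known interval whose endpoint ratio $\kappa$ is bounded away from one. We show that uniformly asymptotically optimal weights exist for all such candidate sets if and only if $\kappa^{1/2}\log(p/\nu)=o(\log p)$. For $p$ proportional to $\nu$, this says that $\kappa=o(\log^2p)$. We also find the exact minimax ratio of attained loss to oracle loss in two regimes. For fixed $\kappa$ and $\nu=p^\alpha$, it is a step function of $\alpha$, which we determine away from its jumps. For $\kappa$ diverging at the critical rate, it is expressed through a complete elliptic integral. The upper bounds come from a new weight choice criterion, and the lower bounds apply to every data-driven weight vector. The results also give exact limits for estimating the error variance of a dense Gaussian regression whose joint covariance matrix is unknown and satisfies the same eigenvalue bounds.

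*Key words and phrases:* Asymptotic optimality, Chebyshev polynomial, high-dimensional response, Kullback-Leibler distance, minimax lower bound, model averaging.

## 1. Introduction

A model average estimator is usually justified by asymptotic optimality: its loss, divided by the loss of the best weight vector, tends to one. Hansen (2007) and Wan, Zhang and Zou (2010) proved this for Mallows model averaging (MMA). Bellec (2018) and Peng (2026) obtained minimax remainder terms for aggregating affine estimators. All of these results use squared error, a metric that the statistician knows.

The Kullback-Leibler (KL) distance measures error in the metric of the inverse error covariance matrix, which is unknown. Zhang, Zou and Carroll (2015) treated two cases. For a common variance, they followed Hurvich and Tsai (1989) in removing the bias caused by estimating it. Their KLMA criterion replaces the residual degrees of freedom $\nu$ in the Mallows criterion by $\nu-2$. For unequal variances, they proved asymptotic optimality given a sufficiently accurate covariance estimator. This raises a basic question: how much information about the covariance does KL-optimal averaging require?

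The question is sharpest for a response of dimension $p$. The factor $\nu-2$ then becomes $\nu-p-1$, as in the selection criteria of Bedrick and Tsai (1994) and Fujikoshi and Satoh (1997). Zhu, Zou and Zhang (2018) studied multivariate model averaging, and Imori (2023) studied selection with growing $p$; both invert the residual covariance matrix. When $p>\nu$ that matrix is singular. Shrinkage can still improve on least squares (Chételat and Wells (2012)), but to our knowledge it has not been determined when the oracle weights can be matched, or what is lost when they cannot.

We answer both questions for normal errors and $\nu^{o(1)}$ least squares candidates that share a regressor and jointly span a correct model of rank $O(\nu)$. Let $\liminf p/\nu>1$, and let the covariance eigenvalues lie in a known interval with endpoint ratio $\kappa$, where $\liminf\kappa>1$. Optimal weights exist for all such candidate sets exactly when $\kappa^{1/2}\log(p/\nu)=o(\log p)$. Thus they can exist when the covariance matrix cannot be estimated consistently. On the other hand, a condition number of order $\log^2p$ defeats every rule when $p=2\nu$. Theorem 4, our main result, also gives the exact minimax loss ratio in two regimes where optimality fails.

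The closest earlier work concerns explained variance in regression. Kong and Valiant (2017, 2018) estimated powers of a covariance matrix by U-statistics, and the second paper combined these with a polynomial approximation of the inverse. Verzelen and Gassiat (2018) proved inconsistency when the design covariance is unknown and the dimension is polynomially larger than the sample size. Our criterion uses the idea of Kong and Valiant. The pairing of polynomial approximation with moment matching is also well established (Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2019)).

Two further ingredients give exact constants. One is a variance bound with the correct exponential growth in the degree of the polynomial. The other is an identity that turns the same U-statistic, with observations and responses interchanged, into a bound on total variation distance.

Section 2 gives the model and treats an unrestricted covariance matrix. Section 3 develops the criterion for $p\ge\nu$. Section 4 gives the lower bound and the minimax ratio, Section 5 works out two examples, and Section 6 concludes. The assumptions are collected in Appendix A and the proofs in Appendix B.

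## 2. Weight Choice Criterion for a Multivariate Response

We observe the $n\times p$ matrix
$$Y=M+e,\tag{2.1}$$
where the rows of $e$ are independent $\mathrm{Normal}(0,\Sigma)$ vectors. There are $S$ candidate models. The $s^{th}$ has regressor matrix $X_{(s)}$ and least squares projection $P_{(s)}$. Let $P$ be the projection on the columns of all the $X_{(s)}$, let $m$ be its rank, and put $\nu=n-m$. We assume that $PM=M$ and that the candidates share a regressor. Limits are taken as $\nu\to\infty$, and all other quantities may vary with $\nu$.

For $w\in\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, write $P(w)=\sum_sw_sP_{(s)}$ and $\widehat M(w)=P(w)Y$. The loss and risk are
$$L(w)=\mathrm{tr}[\{\widehat M(w)-M\}\Sigma^{-1}\{\widehat M(w)-M\}^{\mathrm T}],\qquad R(w)=E\{L(w)\}.$$
The loss is twice the KL distance between the distributions (2.1) with means $M$ and $\widehat M(w)$. It is the multivariate form of the loss in Theorem 4 of Zhang, Zou and Carroll (2015). A *rule* is any function of the data with values in $\mathcal W$, possibly randomized.

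Projecting $Y$ on an orthonormal basis of the residual space gives vectors $u_1,\ldots,u_\nu$. They are independent $\mathrm{Normal}(0,\Sigma)$, and independent of $PY$. Let $\widehat\Sigma=\nu^{-1}\sum_iu_iu_i^{\mathrm T}$.

Let a symmetric matrix $\widehat H$ and a scalar $\widehat t$ be functions of the $u_i$, with $E(\widehat H)=H$ and $E(\widehat t)=\mathrm{tr}(H\Sigma)$. Define
$$\mathcal C(w)=\mathrm{tr}[\{P-P(w)\}Y\widehat HY^{\mathrm T}\{P-P(w)\}]+2\widehat t\,\mathrm{tr}\{P(w)\},\tag{2.2}$$
and let $\widehat w$ minimize $\mathcal C(w)$ over $\mathcal W$. If $R_H$ denotes the risk with $H$ in place of $\Sigma^{-1}$, direct calculation gives
$$E\{\mathcal C(w)\}=R_H(w)+m\,\mathrm{tr}(H\Sigma).$$

When $\nu>p+1$, the choice
$$\widehat H=\nu^{-1}(\nu-p-1)\widehat\Sigma^{-1},\qquad \widehat t=p\tag{2.3}$$
has $H=\Sigma^{-1}$. For $p=1$ it gives the KLMA weights.

All of our lower bounds use one simple design. For orthonormal $v_0,v_1,v_2\in\mathbb R^n$, it is
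$$S=2,\qquad X_{(1)}=(v_0,v_1),\qquad X_{(2)}=(v_0,v_2).\tag{2.4}$$

**Theorem 1.** *Suppose Assumptions* (A.1)−(A.2) *hold.*

(i) *If $\nu>p$ and $S^2+m^{1/2}=o\{\min(p,\nu-p)\}$, then* (2.3) *gives $L(\widehat w)/\inf_{w\in\mathcal W}L(w)=1+o_p(1)$, uniformly over $M$ and all positive definite $\Sigma$.*

(ii) *If $\nu-p$ is bounded above, no rule has this property for the design* (2.4).

**Remark 1.** The correction in (2.3) now matters to first order. Let $p/\nu\to c\in(0,1)$ and $M=0$, and average the models $(v_0)$ and $(v_0,v_1)$. The uncorrected choice $\widehat H=\widehat\Sigma^{-1}$, $\widehat t=p$ amounts to multiplying the penalty by $1-c+o(1)$. By (B.2) below, the weight on the larger model tends to $c$, and the loss ratio tends to $1+c^2$.

## 3. The KLMA Estimator under a Singular Residual Covariance

By Theorem 1(ii), some restriction on $\Sigma$ is needed when $p\ge\nu$. We assume known bounds on its eigenvalues and no other structure. After rescaling,
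$$\Sigma\in\mathcal V(\kappa)=\{\Sigma:\kappa^{-1}I_p\le\Sigma\le I_p\},\qquad\kappa>1.$$

Polynomials in $\Sigma$ can be estimated without bias. Write $(\nu)_j=\nu(\nu-1)\cdots(\nu-j+1)$. Put $\widehat U_0=I_p$ and
$$\widehat U_j=\frac1{(\nu)_j}\sum_{i_1,\ldots,i_j\ \mathrm{distinct}}(I_p-u_{i_1}u_{i_1}^{\mathrm T})\cdots(I_p-u_{i_j}u_{i_j}^{\mathrm T}).\tag{3.1}$$
This matrix is symmetric and has mean $(I_p-\Sigma)^j$. For a real polynomial $q(x)=\sum_{j=0}^Jc_j(1-x)^j$, we use (2.2) with
$$\widehat H=\sum_{j=0}^Jc_j\widehat U_j,\qquad\widehat t=\sum_{j=0}^Jc_j\,\mathrm{tr}(\widehat U_j-\widehat U_{j+1}).\tag{3.2}$$
Up to a term free of $w$, the criterion is exactly unbiased for $R_{q(\Sigma)}(w)$.

**Theorem 2.** *Suppose Assumptions* (A.1)−(A.3) *hold, $p\ge\nu$, and $J=O(\nu^{1/2})$. Let $|1-xq(x)|\le\delta$ on $[\kappa^{-1},1]$, where $\limsup\delta<1$, and put*
$$\eta=p^{-1/2}(J+1)^2\sum_{j=0}^J|c_j|(p/\nu)^{j/2}.$$
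*If $S\eta\to0$ then, uniformly over $M$ and $\Sigma\in\mathcal V(\kappa)$, the weights based on* (3.2) *satisfy*
$$\frac{L(\widehat w)}{\inf_{w\in\mathcal W}L(w)}\le\frac1{1-\delta^2}+o_p(1).$$

Raising the degree reduces $\delta$ and increases $\eta$. The next section shows that this trade-off is intrinsic to the problem.

## 4. The Minimax Loss Ratio

The lower bound is dual in form to Theorem 2. Take points $x_1,\ldots,x_r\in[\kappa^{-1},1]$ and real numbers $b_1,\ldots,b_r$ with
$$\sum_j|b_j|/x_j=2,\qquad\sum_jb_j/x_j=2\delta,\qquad0\le\delta<1.\tag{4.1}$$
Write $\mu_i=\sum_jb_j(1-x_j)^i$.

**Theorem 3.** *Consider the design* (2.4) *under Assumption* (A.1), *with $p\ge\nu$. Suppose that* (4.1) *holds and that, for some integers $J\ge1$ with $r+J=O(\nu^{1/2})$,*
$$\epsilon=(pJ)^{1/2}\Big\{\sum_{i=0}^{J-1}|\mu_i|(\nu/p)^{i/2}+(\nu/p)^{J/2}\Big\}\to0.$$
*Then every rule $\widetilde w$ and every constant $c<\liminf(1-\delta^2)^{-1}$ satisfy*
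$$\liminf\ \sup_{M,\ \Sigma\in\mathcal V(\kappa)}\Pr\Big\{L(\widetilde w)>c\inf_{w\in\mathcal W}L(w)\Big\}\ge\frac12.$$

Fix a sequence $(\nu,p,\kappa)$. Call a constant $c$ attainable if, for every sequence of designs satisfying Assumptions (A.1)−(A.4), some rule makes the supremum in Theorem 3 tend to zero. The *minimax loss ratio* $\rho^*$ is the infimum of the attainable constants. Define
$$\lambda=\frac{\log p}{\log(p/\nu)},\qquad\theta_\kappa=\log\frac{\kappa^{1/2}+1}{\kappa^{1/2}-1},\qquad\Lambda(\gamma)=\int_0^{\pi/2}\Big(\frac\gamma{\gamma-1}-\sin^2t\Big)^{-1/2}dt.$$

**Theorem 4.** *Suppose that $\liminf p/\nu>1$ and $\liminf\kappa>1$, and let $\rho^*$ be the minimax loss ratio under Assumptions* (A.1)−(A.4).

(i) *$\rho^*=1$ if and only if $\kappa^{1/2}\log(p/\nu)=o(\log p)$. In that case, a criterion of the form* (3.2) *is uniformly asymptotically optimal.*

(ii) *If $\kappa$ is fixed and $\lambda\to\lambda_0<\infty$, where $\lambda_0$ is not an integer, then*
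$$\rho^*=\coth^2(\lceil\lambda_0\rceil\theta_\kappa).$$

(iii) *If $\kappa\to\infty$, $p/\nu\to\gamma\in(1,\infty]$, and $\log p/\{\kappa^{1/2}\Lambda(p/\nu)\}\to a\in(0,\infty)$, then*
$$\rho^*=\coth^2a.$$

**Remark 2.** The proof shows that the sufficiency in (i) also holds with $S=O(\nu^{1/3})$ candidates.

The same constants govern a familiar estimation problem. Let $\sigma^2=1/(\Sigma^{-1})_{11}$. This is the error variance when the first coordinate of $u_i$ is regressed on the others, with no sparsity and an unknown design covariance. Let $\delta^*$ be the infimum of those $c$ for which some estimator of $\sigma^{-2}$, based on $u_1,\ldots,u_\nu$, has relative error at most $c$ with probability tending to one, uniformly over $\mathcal V(\kappa)$.

**Corollary 1.** *Suppose that $\liminf p/\nu>1$ and $\liminf\kappa>1$. Then $\delta^*=0$ if and only if $\kappa^{1/2}\log(p/\nu)=o(\log p)$. In cases* (ii) *and* (iii) *of Theorem 4, $\delta^*=(1-1/\rho^*)^{1/2}$.*

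## 5. Examples

**Example 1** (polynomially many responses)**.** Let $\nu\sim p^\alpha$ with $0<\alpha<1$, and fix $\kappa$. Then $\lambda_0=1/(1-\alpha)$, so $\rho^*$ is constant between the points $1/2,2/3,3/4,\ldots$. Table 1 gives its first values. For comparison, a constant $q$ gives the Mallows criterion for unweighted squared error. The bound of Theorem 2 is then the Kantorovich constant $(\kappa+1)^2/(4\kappa)$, which equals 2.78 for $\kappa=9$ and 25.50 for $\kappa=100$.

Table 1. The minimax loss ratio from Theorem 4(ii).

| Range of $\alpha$ | Degree of $q$ | $\kappa=9$ | $\kappa=100$ |
|---|---|---|---|
| $(0,1/2)$ | 1 | 1.28 | 6.89 |
| $(1/2,2/3)$ | 2 | 1.06 | 3.45 |
| $(2/3,3/4)$ | 3 | 1.02 | 2.26 |

For $\alpha<1/2$, the minimax ratio is attained with $\widehat H$ proportional to $(1+\kappa^{-1})I_p-\widehat\Sigma$. No other way of choosing weights, including any regularized inverse of $\widehat\Sigma$, has a better worst case.

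**Example 2** (proportionally many responses)**.** Let $p=2\nu$, so that $\Lambda(p/\nu)\approx1.311$. Optimal weights exist when $\kappa=o(\log^2p)$, while $\kappa=\log^2p$ gives $\rho^*\approx2.42$. If instead $p=\nu/2$, Theorem 1 gives optimal weights for every $\kappa$.

## 6. Concluding Remarks

For normal errors and $\liminf p/\nu>1$, we have found when KL-optimal weights exist, together with the exact minimax ratio in two regimes where they do not. The principle of unbiased risk estimation remains optimal in these regimes once the inverse covariance matrix is replaced by a suitable polynomial.

The lower bounds concern weight vectors, and do not rule out gains from estimators outside the averaging class. We have not determined $\rho^*$ at integer $\lambda_0$, or for finite $\kappa$ throughout the window $p/\nu\to1$. The results are asymptotic, and we have not studied finite-sample performance or the efficient computation of (3.1) for large $j$. Non-normal errors and unknown eigenvalue bounds also remain open.

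## Appendix A: Assumptions

**Assumption A.1.** Model (2.1) holds with nonrandom regressors, $\Sigma$ positive definite, and $PM=M$.

**Assumption A.2.** The column spaces of the $X_{(s)}$ contain a common nonzero vector.

**Assumption A.3.** $m=O(\nu)$.

**Assumption A.4.** $\log S=o(\log\nu)$.

Assumption (A.1) is the multivariate form of the condition in Theorem 3 of Zhang, Zou and Carroll (2015). It does not require any single candidate to be correct. Assumption (A.2) holds if every model has an intercept. No bound on $M$ is needed.

## Appendix B: Proofs

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the spectral norm.

### B.1. Two lemmas

Put $\widehat Q=\Sigma^{1/2}\widehat H\Sigma^{1/2}$, $Q=E(\widehat Q)$, $D=\widehat Q-Q$, and $t=\mathrm{tr}\,Q$.

**Lemma 1.** *Suppose Assumptions* (A.1)−(A.2) *hold.*

(a) $\sup_{w\in\mathcal W}|L(w)/R(w)-1|=O_p(Sp^{-1/2})$.

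(b) *Suppose that $\|Q-I_p\|_{\rm op}\le\delta$ with $\limsup\delta<1$, that $E(x^{\mathrm T}Dy)^2\le\eta^2$ for all unit vectors $x,y$, and that $E(\mathrm{tr}\,D)^2+\mathrm{var}(\widehat t)\le p^2\zeta^2$. If $S(\eta+p^{-1/2})+m^{1/2}\zeta\to0$, then $L(\widehat w)/\inf_wL(w)\le(1-\delta^2)^{-1}+o_p(1)$.*

*Both conclusions are uniform over the parameters satisfying these bounds.*

**Proof.** We may assume $\eta\ge p^{-1/2}$. Use orthonormal coordinates for the range of $P$, so that $P=I_m$. Then $PY\Sigma^{-1/2}=M\Sigma^{-1/2}+Z$, where $Z$ is an $m\times p$ standard normal matrix independent of $(\widehat H,\widehat t)$. Write
$$F=\sum_sw_s(I_m-P_{(s)})M\Sigma^{-1/2},\qquad B=P(w)^2-2P(w).$$
Then $R(w)=\|F\|^2+p\|P(w)\|^2$ and $R_H(w)=\mathrm{tr}(FQF^{\mathrm T})+t\|P(w)\|^2$. Expanding (2.2) gives
$$\begin{aligned}\mathcal C(w)-\mathrm{tr}(Z\widehat QZ^{\mathrm T})-R_H(w)={}&\mathrm{tr}(FDF^{\mathrm T})+2\,\mathrm{tr}[\{I_m-P(w)\}F\widehat QZ^{\mathrm T}]\\&+\{\mathrm{tr}(BZ\widehat QZ^{\mathrm T})-\mathrm{tr}B\,\mathrm{tr}\widehat Q\}\\&+\{\mathrm{tr}B\,\mathrm{tr}D+2(\widehat t-t)\,\mathrm{tr}P(w)\}.\end{aligned}\tag{B.1}$$

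Choose orthonormal bases $\{F_i\}$ for the span of the matrices $F$, and $\{A_i\}$ for the span of the $P_{(s)}$. Each has at most $S$ elements. We bound the four terms of (B.1) uniformly in $w$.

The first is at most $\|F\|^2\{\sum_{i,j}\mathrm{tr}^2(F_iDF_j^{\mathrm T})\}^{1/2}$ in absolute value. Since $F_j^{\mathrm T}F_i$ has nuclear norm at most one, each trace has second moment at most $\eta^2$. The term is therefore $\|F\|^2O_p(S\eta)$.

The second is at most $2\|F\|[\sum_{s,i}\mathrm{tr}^2\{(I_m-P_{(s)})F_i\widehat QZ^{\mathrm T}\}]^{1/2}$ in absolute value. For a unit vector $x$, $E\|\widehat Qx\|^2\le4+p\eta^2\le5p\eta^2$. So each trace has second moment at most $5p\eta^2$, and the term is $p^{1/2}\|F\|O_p(S\eta)$.

For the third, write $B=\sum_sw_s(P_{(s)}-2I_m)P(w)$ and expand $P(w)$ in the $A_i$. For fixed $C$, the conditional variance of $\mathrm{tr}(CZ\widehat QZ^{\mathrm T})$ is at most $2\|C\|^2\|\widehat Q\|^2$. Also $E\|\widehat Q\|^2\le5p^2\eta^2$. The same argument gives $p\|P(w)\|O_p(S\eta)$.

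The fourth is $p\|P(w)\|O_p(m^{1/2}\zeta)$, because $|\mathrm{tr}B|\le2\,\mathrm{tr}P(w)\le2m^{1/2}\|P(w)\|$.

Assumption (A.2) gives $\|P(w)\|\ge1$. Hence
$$\sup_{w\in\mathcal W}|\mathcal C(w)-\mathrm{tr}(Z\widehat QZ^{\mathrm T})-R_H(w)|/R(w)=o_p(1).\tag{B.2}$$
Next,
$$L(w)-R(w)=-2\,\mathrm{tr}\{P(w)FZ^{\mathrm T}\}+\mathrm{tr}\{P(w)^2ZZ^{\mathrm T}\}-p\|P(w)\|^2.$$
The arguments for the second and third terms, with $\widehat Q=I_p$ and $\eta=p^{-1/2}$, prove (a).

For (b), regard $R$ and $R_H$ as quadratic forms on $\mathbb R^S$. They satisfy $|R_H-R|\le\delta R$. Denote their bilinear forms by $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_H$. Let $w_0$ and $w_H$ be their minimizers on $\mathcal W$, and put $v=w_H-w_0$. Optimality of $w_H$ gives $\langle w_H,v\rangle_H\le0$, so $\langle w_H,v\rangle\le\delta\{R(w_H)R(v)\}^{1/2}$. Therefore
$$R(w_0)=R(w_H)-2\langle w_H,v\rangle+R(v)\ge(1-\delta^2)R(w_H).$$
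Optimality of $w_H$ and (B.2) also give
$$R_H(\widehat w-w_H)\le R_H(\widehat w)-R_H(w_H)=o_p(1)R_H(w_H).$$
Thus $R(\widehat w)=\{1+o_p(1)\}R(w_H)$, and (a) completes the proof. ∎

**Lemma 2.** *Form $\widehat U_j$ as in* (3.1) *from $N\ge j\ge1$ independent $\mathrm{Normal}(0,\Omega)$ vectors in $\mathbb R^d$, where $0<\Omega\le I_d$. For every $d\times d$ matrix $C$,*
$$\mathrm{var}\{\mathrm{tr}(C\widehat U_j)\}\le9(j+1)^2\|C\|^2\sum_{k=1}^j\frac{2k(d+2k)^{k-1}}{(N)_k}.\tag{B.3}$$
*If $\Omega=I_d$, then*
$$E\{\mathrm{tr}^2(C\widehat U_j)\}\le\|C\|^2\frac{2j(d+2j)^{j-1}}{(N)_j}.\tag{B.4}$$

**Proof.** Take $\Omega=\mathrm{diag}(\omega_1,\ldots,\omega_d)$. The factors in (3.1) are $I_d-\Omega-\Omega^{1/2}G_i\Omega^{1/2}$, where the $G_i$ are independent copies of $G=zz^{\mathrm T}-I_d$ with $z$ standard normal. They are centered, and
$$E(G_{ab}G_{a'b'})=1(a=a',b=b')+1(a=b',b=a').\tag{B.5}$$

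Expand the products. The part of $\mathrm{tr}(C\widehat U_j)$ of degree $k\ge1$ in the $G_i$ is $(-1)^k$ times the average of $f_k(G_{i_1},\ldots,G_{i_k})$ over ordered distinct indices, where
$$f_k(G_1,\ldots,G_k)=\sum_{a_0,\ldots,a_k}C_{a_ka_0}\,\psi(a)\prod_{l=1}^k(G_l)_{a_{l-1}a_l},$$
$$\psi(a)=h_{j-k}(1-\omega_{a_0},\ldots,1-\omega_{a_k})\,(\omega_{a_0}\omega_{a_k})^{1/2}\prod_{l=1}^{k-1}\omega_{a_l}.$$
Here $h_i$ is the sum of all monomials of degree $i$ in its arguments.

With $s=j/(j+1)$, the generating function of the $h_i$ gives
$$s^{j-k}h_{j-k}\le\prod_{l=0}^k\{1-s(1-\omega_{a_l})\}^{-1}.$$
Since $1-s(1-\omega)\ge\max(\omega,1-s)$, we obtain $0\le\psi\le s^{-j}(1-s)^{-1}\le3(j+1)$. If $\Omega=I_d$, then $\psi=1(k=j)$.

Terms involving different sets of the $G_i$ are uncorrelated. The variance is therefore
$$\sum_{k=1}^j\frac1{(N)_k}\sum_\pi E\{f_k(G_1,\ldots,G_k)f_k(G_{\pi(1)},\ldots,G_{\pi(k)})\},$$
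where $\pi$ runs over permutations. The moments (B.5) are nonnegative, so we may replace $\psi$ by its upper bound and the entries of $C$ by their absolute values. It remains to bound the inner sum when $\psi=1$.

By (B.5), that sum has $2^kk!$ terms, one for each permutation and each choice of orientations of the $k$ factors. Each term is a power of $d$ times $(\mathrm{tr}\,C)^2$, $\mathrm{tr}(C^2)$, or $\mathrm{tr}(CC^{\mathrm T})$. In all three cases, it is at most $\|C\|^2/d$ times its value at $C=I_d$.

At $C=I_d$, each of the two traces defines a perfect matching of the $2k$ index positions. The term equals $d^c$, where $c$ is the number of cycles in the union of the matchings. The first matching is fixed. Any second matching arises from at most $2k$ terms, since it determines the permutation and orientations once a starting position is chosen. By Wick's formula, the sum of $d^c$ over all second matchings is
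$$E\|z\|^{2k}=d(d+2)\cdots(d+2k-2).$$
The inner sum is thus at most $2k\|C\|^2(d+2k)^{k-1}$, which proves both bounds. ∎

### B.2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put $d=\nu-p$. Under (2.3), $Q=I_p$. For $d>3$, the inverse Wishart moments (von Rosen (1988)) give
$$E\{\mathrm{tr}^2(CD)\}=\frac{2(\mathrm{tr}\,C)^2+(d-1)\{\mathrm{tr}(C^2)+\|C\|^2\}}{d(d-3)}.$$
Lemma 1 applies with $\delta=0$, $\eta^2=2/(d-3)$, and $\zeta=O\{1/\min(p,d)\}$. This proves (i).

For (ii), let the first $p-1$ columns of $Y$ form a standard normal matrix $Z$. Let the last column be $p^{1/2}v_1+Z\beta+\sigma z$, where $z$ is an independent standard normal vector and $\sigma^2\in\{1,2\}$. With weight $w$ on the first model,
$$R(w)/p=1+w^2+(1+\sigma^{-2})(1-w)^2.$$
The minimizer is $2/3$ or $3/5$, according to the value of $\sigma^2$. By Lemma 1(a), a uniformly optimal rule would test between the two values with errors tending to zero, uniformly in $\beta$.

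Give $\beta$ the $\mathrm{Normal}(0,\omega I_{p-1})$ prior. Conditionally on $Z$, the last column has covariance $\sigma^2I_n+\omega ZZ^{\mathrm T}$. As $\omega\to\infty$, the Hellinger affinity of the two laws tends to $(8/9)^{(n-p+1)_+/4}$. This is bounded away from zero, so no such test exists. ∎

**Proof of Theorem 2.** Here $Q=\Sigma q(\Sigma)$, so $\|Q-I_p\|_{\rm op}\le\delta$. Since $p\ge\nu$ and $J^2=O(\nu)$, (B.3) gives
$$\mathrm{var}\{\mathrm{tr}(C\widehat U_j)\}=O\{(j+1)^4\|C\|^2p^{-1}(p/\nu)^j\},$$
uniformly for $j\le J+1$.

Taking $C=\Sigma^{1/2}yx^{\mathrm T}\Sigma^{1/2}$ gives $E(x^{\mathrm T}Dy)^2=O(\eta^2)$. Taking $C=\Sigma$ and $C=I_p$ shows that we may use $\zeta=O(\eta\nu^{-1/2})$. Finally, $c_0=q(1)\ge1-\delta$, so $p^{-1/2}=O(\eta)$. Assumption (A.3) and Lemma 1 finish the proof. ∎

### B.3. Proof of Theorem 3

*Step 1: two priors.* Put $\tau=\epsilon^{-1/2}$, so that $\tau\to\infty$ and $\tau\epsilon\to0$. Let
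$$(d_1,\ldots,d_p)=(x_1,\ldots,x_r,x_1,\ldots,x_r,1,\ldots,1).$$
Let $f_l=v_1$ for $l\le r$ and $f_l=v_2$ for $r<l\le2r$. Write $b^+$ and $b^-$ for the positive and negative parts of $b=(b_1,\ldots,b_r)$, and set
$$\alpha(s)=p\tau\{s(b^+,b^-)+(1-s)(b^-,b^+)\}\in\mathbb R^{2r},\qquad0\le s\le1.$$
Its derivative $\dot\alpha=p\tau(b,-b)$ satisfies
$$\alpha_l(s)\ge\min(s,1-s)|\dot\alpha_l|,\qquad\sum_l|\dot\alpha_l|/d_l=4p\tau.\tag{B.6}$$

Let $z_1,\ldots,z_p$ be independent standard normal vectors in $\mathbb R^n$. Let $Y_s$ have columns $\alpha_l(s)^{1/2}f_l+d_l^{1/2}z_l$ for $l\le2r$, and $z_l$ for $l>2r$. Let $\mathbb P_s$ be the law of $Y_sO$, where $O$ is an independent Haar orthogonal matrix.

Each $\mathbb P_s$ is a mixture of models (2.1) with $\Sigma\in\mathcal V(\kappa)$. By (4.1), these models have
$$M\Sigma^{-1}M^{\mathrm T}=p\tau\{(1\pm\delta)v_1v_1^{\mathrm T}+(1\mp\delta)v_2v_2^{\mathrm T}\},\tag{B.7}$$
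with the upper signs for $s=1$ and the lower signs for $s=0$.

By orthogonal invariance, the conditional law of $Y_sO$ given $W_s=Y_sY_s^{\mathrm T}$ does not depend on $s$. The total variation distance $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$ therefore equals that between the laws of $W_0$ and $W_1$.

*Step 2: an identity for Laplace transforms.* For a positive semidefinite $n\times n$ matrix $\Gamma$, let $\Phi_s(\Gamma)=E\exp\{-\mathrm{tr}(\Gamma W_s)/2\}$. Gaussian integration gives
$$\Phi_s(\Gamma)=\prod_{l=1}^p\det(I_n+d_l\Gamma)^{-1/2}\exp\Big\{-\frac12\sum_{l\le2r}\alpha_l(s)f_l^{\mathrm T}\Gamma(I_n+d_l\Gamma)^{-1}f_l\Big\}.$$
With $U=I_n-(I_n+\Gamma)^{-1}$, we have $\Gamma(I_n+d\Gamma)^{-1}=U\{I_n-(1-d)U\}^{-1}$. Hence
$$\Gamma(I_n+d\Gamma)^{-1}=\sum_{i=0}^{J-1}(1-d)^iU^{i+1}+(1-d)^JU^J\Gamma(I_n+d\Gamma)^{-1}.\tag{B.8}$$

Let $V_i$ be the $n\times n$ statistic (3.1) of degree $i$, formed from the *columns* $z_{2r+1},\ldots,z_p$. For $0<s<1$, define
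$$g_s=-\frac{p\tau}2\sum_{i=0}^{J-1}\mu_i\,\mathrm{tr}\{(v_1v_1^{\mathrm T}-v_2v_2^{\mathrm T})V_{i+1}\}+\frac12\sum_{l:\dot\alpha_l\ne0}\frac{\dot\alpha_l(1-d_l)^J}{\{\alpha_l(s)d_l\}^{1/2}}f_l^{\mathrm T}V_Jz_l.\tag{B.9}$$

Tilt the law of $(z_1,\ldots,z_p)$ by the density $\exp\{-\mathrm{tr}(\Gamma W_s)/2\}/\Phi_s(\Gamma)$. The $z_l$ remain independent. For $l>2r$ they become $\mathrm{Normal}\{0,(I_n+\Gamma)^{-1}\}$, so $V_i$ has mean $U^i$. For $l\le2r$, the mean of $z_l$ becomes
$$-\{\alpha_l(s)d_l\}^{1/2}\Gamma(I_n+d_l\Gamma)^{-1}f_l.$$
By (B.8), the tilted mean of $g_s$ is exactly $\partial\log\Phi_s(\Gamma)/\partial s$. Therefore
$$\Phi_1(\Gamma)-\Phi_0(\Gamma)=\int_0^1E[g_s\exp\{-\mathrm{tr}(\Gamma W_s)/2\}]\,ds.\tag{B.10}$$

*Step 3: total variation.* Apply (B.4) with $d=n=\nu+3$ and $N=p-2r$. Since $r+J=O(\nu^{1/2})$, uniformly for $1\le i\le J$,
$$E\{\mathrm{tr}^2(CV_i)\}=O\{J\|C\|^2p^{-1}(\nu/p)^{i-1}\}.$$
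Summing over the $n$ coordinates gives $E\|V_Jf_l\|^2=O\{J(\nu/p)^J\}$.

The first term of (B.9) thus has mean absolute value $O(\tau\epsilon)$. The summands of the second are uncorrelated. By (B.6), that term has second moment $O\{\tau pJ(\nu/p)^J/\min(s,1-s)\}$. Since $\min(s,1-s)^{-1/2}$ is integrable,
$$\int_0^1E|g_s|\,ds=O(\tau\epsilon).$$

A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. So (B.10) implies that, for every Borel set $A$,
$$\Pr(W_1\in A)-\Pr(W_0\in A)=\int_0^1E\{g_s1(W_s\in A)\}\,ds.$$
Consequently $\mathrm{TV}(\mathbb P_0,\mathbb P_1)=O(\tau\epsilon)\to0$.

*Step 4: the loss ratio.* With weight $w$ on the first model, (B.7) gives
$$R(w)=p\tau\{w^2+(1-w)^2\pm\delta(1-2w)\}+p\{1+w^2+(1-w)^2\}.$$
Under either prior, $\inf_wR(w)\le p\tau(1-\delta^2)/2+2p$. Also, $R(w)\ge p\tau/2$ for $w\le1/2$ when $s=1$, and for $w>1/2$ when $s=0$.

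For any rule, Step 3 gives
$$\mathbb P_1(\widetilde w\le1/2)+\mathbb P_0(\widetilde w>1/2)\ge1-o(1).$$
So, under one of the priors,
$$R(\widetilde w)/\inf_wR(w)\ge(1-\delta^2+4/\tau)^{-1}$$
with probability at least $1/2-o(1)$. Lemma 1(a) transfers the conclusion from $R$ to $L$. ∎

### B.4. Proof of Theorem 4

*Chebyshev construction.* Let $T_k$ be the Chebyshev polynomial of degree $k$. Put $\delta_{k,\kappa}=1/\cosh(k\theta_\kappa)$ and
$$\phi_{k,\kappa}(x)=\delta_{k,\kappa}T_k\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big),\qquad q_{k,\kappa}(x)=\frac{1-\phi_{k,\kappa}(x)}x.$$
Since $\cosh\theta_\kappa=(\kappa+1)/(\kappa-1)$, we have $\phi_{k,\kappa}(0)=1$. So $q_{k,\kappa}$ is a polynomial of degree $k-1$, and $|1-xq_{k,\kappa}(x)|\le\delta_{k,\kappa}$ on $[\kappa^{-1},1]$. Note that
$$(1-\delta_{k,\kappa}^2)^{-1}=\coth^2(k\theta_\kappa).$$

The roots of $\phi_{k,\kappa}$ are at least as large as the corresponding roots of $T_k(1-2x)$, which are positive. The absolute coefficients of $\phi_{k,\kappa}$ therefore sum to at most $T_k(3)\le6^k$. Those of $q_{k,\kappa}$, in powers of $1-x$, sum to at most $12^k$. Since $p/\nu=p^{1/\lambda}$, the quantity $\eta$ in Theorem 2 satisfies
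$$\eta\le k^212^kp^{\{(k-1)/\lambda-1\}/2}.\tag{B.11}$$

Let $\xi_0<\cdots<\xi_k$ be the points of $[\kappa^{-1},1]$ at which $\phi_{k,\kappa}(\xi_j)=(-1)^j\delta_{k,\kappa}$. Take $\beta_j$ proportional to $\prod_{i\ne j}(\xi_j-\xi_i)^{-1}$, with sign $(-1)^j$ and $\sum_j|\beta_j|/\xi_j=2$. These divided-difference weights annihilate every polynomial of degree less than $k$. In particular,
$$\sum_j\beta_j/\xi_j=\sum_j\beta_j\phi_{k,\kappa}(\xi_j)/\xi_j=2\delta_{k,\kappa}.$$
So the pairs $(\xi_j,\beta_j)$ satisfy (4.1), with $\mu_i=0$ for $i<k$. Taking $J=k$ in Theorem 3 gives
$$\epsilon^2=kp^{1-k/\lambda}.\tag{B.12}$$

We have $\lambda=1+\log\nu/\log(p/\nu)=O(\log\nu)$. All degrees and numbers of points used below are $O(\log\nu)$, so they meet the growth conditions of Theorems 2 and 3. Also, $\theta_\kappa$ is of exact order $\kappa^{-1/2}$, and $\theta_\kappa\sim2\kappa^{-1/2}$ as $\kappa\to\infty$.

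*Part* (i). The stated condition is $\lambda\kappa^{-1/2}\to\infty$. If it holds, take $k=\lceil c\lambda\rceil$ with $c>0$ a small constant. Then (B.11) gives $\eta\le p^{-2/5}$ eventually, while $k\theta_\kappa\to\infty$. Theorem 2 gives asymptotic optimality.

If the condition fails, take $k=\lceil2\lambda\rceil$. Then (B.12) tends to zero, and $k\theta_\kappa$ is bounded along a subsequence. Theorem 3, applied along that subsequence, gives $\rho^*>1$.

*Part* (ii). Take $k=\lceil\lambda_0\rceil$, so that $k-1<\lambda_0<k$. Both (B.11) and (B.12) are bounded by a negative power of $p$. By Assumption (A.4), Theorems 2 and 3 both apply, with the same value of $\delta$.

*Part* (iii), $\gamma=\infty$. The logarithmic asymptotics of the complete elliptic integral give $\Lambda(p/\nu)\sim\frac12\log(p/\nu)$. Hence $2\lambda\kappa^{-1/2}\to a$, $\lambda\to\infty$, and $\lambda=o(\log p)$.

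Fix $h\in(0,1)$. Use $k=\lfloor(1-h)\lambda\rfloor$ in (B.11), noting that $k^212^k=p^{o(1)}$. Use $k=\lceil(1+h)\lambda\rceil$ in (B.12). Theorems 2 and 3 give
$$\coth^2\{(1+h)a\}\le\rho^*\le\coth^2\{(1-h)a\}.\tag{B.13}$$
Now let $h\to0$.

*Part* (iii), $\gamma<\infty$. We transplant the Chebyshev construction by a conformal map. Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\ell=\gamma^{-1/2}$ and $(1-\ell^2)^{1/2}$. Let sn and cn be the Jacobi functions with modulus $\ell$.

Schwarz's map $\sin t\mapsto\ell^{1/2}\mathrm{sn}(2Kt/\pi)$ takes the ellipse $\{\sin t:|\mathrm{Im}\,t|<\pi K'/(4K)\}$ conformally onto the unit disc (Nehari (1952, Chap. VI)). The map is odd, so it passes to squares. Thus
$$\chi(\cos^2t)=\mathrm{cn}^2(2Kt/\pi)$$
defines a conformal map from an ellipse $\mathcal E$ onto the disc $\mathcal D=\{x:|x-1|<\gamma^{1/2}\}$. The set $1-2\mathcal E$ is the open ellipse with foci $\pm1$ whose semiaxes sum to $\varrho=\exp\{\pi K'/(2K)\}$.

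The map $\chi$ is increasing on $[0,1]$ and fixes 0 and 1. Its derivative at zero is $\chi'(0)=(1-\ell^2)(2K/\pi)^2$, so
$$\chi'(0)^{1/2}\log\varrho=(1-\ell^2)^{1/2}K'=\Lambda(\gamma).$$
Define $\kappa'$ by $\chi(1/\kappa')=1/\kappa$. Then $\kappa'\sim\chi'(0)\kappa$. Consequently, for fixed $h\in(0,1)$,
$$k\sim\frac{(1\pm h)\log p}{2\log\varrho}\quad\text{implies}\quad k\theta_{\kappa'}\to(1\pm h)a.\tag{B.14}$$

For the upper bound, take the minus sign and define
$$q^*(x)=[1-\phi_{k,\kappa'}\{\chi^{-1}(x)\}]/x,$$
which is analytic on $\mathcal D$. Because $\kappa'\to\infty$, we have $|\phi_{k,\kappa'}|\le\{\varrho+o(1)\}^k$ on $\mathcal E$. The maximum principle then gives $|q^*|\le p^{(1-h)/2+o(1)}$ on $\mathcal D$. By Cauchy's estimate, the coefficients of $q^*$ in powers of $1-x$, which are real, satisfy
$$|c_j|\le p^{(1-h)/2+o(1)}\gamma^{-j/2}.$$

Let $q$ be the truncation of this series at degree $J=\lceil\log p/\log\gamma\rceil$. Then $q-q^*=o(1)$ uniformly on $[0,1]$, so we may take $\delta=\delta_{k,\kappa'}+o(1)$. Since $\{p/(\nu\gamma)\}^{j/2}=p^{o(1)}$ uniformly for $j\le J$, we also have $\eta\le p^{-h/2+o(1)}$. Theorem 2 and (B.14) give the upper bound in (B.13).

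For the lower bound, take the plus sign. Let $(\xi_j,\beta_j)$ be the points and weights constructed above for $(k,\kappa')$. Set
$$x_j=\chi(\xi_j),\qquad b_j=\beta_jx_j/\xi_j.$$
Then (4.1) holds with $\delta=\delta_{k,\kappa'}$, and
$$\mu_i=\sum_j\beta_jG_i(\xi_j),\qquad G_i(\xi)=\xi^{-1}\chi(\xi)\{1-\chi(\xi)\}^i.$$
The function $G_i$ is analytic on $\mathcal E$ and is $O(\gamma^{i/2})$ there, uniformly in $i$.

By Bernstein's theorem, a function analytic and bounded by $B$ on $\mathcal E$ is within $2B\varrho^{1-k}/(\varrho-1)$ of a polynomial of degree less than $k$, uniformly on $[0,1]$ (Trefethen (2013, Thm. 8.2)). The $\beta_j$ annihilate that polynomial, and $\sum_j|\beta_j|\le2$. Hence
$$|\mu_i|\le\gamma^{i/2}p^{-(1+h)/2+o(1)},$$
uniformly in $i$. With $J=\lceil2\log p/\log\gamma\rceil$, we get $\epsilon\le p^{-h/2+o(1)}$. Theorem 3 and (B.14) give the lower bound in (B.13). Letting $h\to0$ completes the proof. ∎

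### B.5. Proof of Corollary 1

For the polynomials used in Section B.4, $\widehat H_{11}$ has relative bias at most $\delta$ as an estimator of $\sigma^{-2}$. By Lemma 2, its standard deviation is $O(\eta)=o(1)$. Since $\sigma^{-2}\ge1$, the upper bounds follow.

Conversely, take any of the lower bound constructions in Section B.4, along the subsequence used there if necessary. Suppose an estimator attains relative error $c<\liminf\delta$. The class $\mathcal V(\kappa)$ is invariant under rotation, and $v=Y^{\mathrm T}v_1$ is independent of the $u_i$ given the parameters. So $v^{\mathrm T}\Sigma^{-1}v$ can also be estimated with relative error $c$.

Under the two priors of Section B.3, (B.7) gives
$$v^{\mathrm T}\Sigma^{-1}v/(p\tau)=1\pm\delta+o_p(1).$$
The gap $(1-c)(1+\delta)-(1+c)(1-\delta)=2(\delta-c)$ is bounded away from zero. The estimate would therefore separate $\mathbb P_0$ from $\mathbb P_1$ with errors tending to zero. This contradicts $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. ∎
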